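# A sharp bound on the length of hamiltonian cycles in the squares of biconnected graphs

Claude

*Autonomous unpublished manuscript*

The factor-2 heuristic for the Bottleneck Traveling Salesman Problem traces a hamiltonian cycle in the square of a biconnected graph. We ask how short that cycle can be made when each short cut is charged the weight of the two edges it replaces. For nonnegative weights, we give a polynomial-time algorithm whose cycle costs at most 3/2 times the total weight of the graph. The previous bound was 2, and no constant below 3/2 is valid, even for unit weights. For the cube and all higher powers the best constant is 4/3. As a consequence, under the triangle inequality, if some tour has longest edge at most a given $\Omega$ and length $\ell$, then a tour with longest edge at most $2\Omega$ and length at most $3\ell$ can be found in polynomial time.

*Graphs, squares of graphs, traveling salesman, bottleneck, heuristic*

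## 1. Introduction

Let $G(V,E)$ be a connected undirected graph with $|V|\ge 3$ and a weight $c_e\ge 0$ on each edge. Write $c(H)$ for the total weight of a subgraph $H$. The power $G^k$ joins two vertices whenever $G$ joins them by a path of at most $k$ edges. We charge an edge of $G^k$ the weight of the lightest such path, and put

$$\lambda_k(G)=\min\{\text{total charge of } \mathscr H:\ \mathscr H \text{ is a hamiltonian cycle of } G^k\}.$$

Equivalently, $\lambda_k(G)$ is the least weight of a *$k$-step tour*. This is a closed walk in $G$ on which one visit to each vertex is marked, so that each *step*, from one mark to the next, has at most $k$ edges.

Fleischner [5] proved that every biconnected graph has a 2-step tour. Parker and Rardin [11] built on this their heuristic for the Bottleneck Traveling Salesman Problem. It finds a biconnected spanning subgraph whose heaviest edge is as light as possible, and returns a hamiltonian cycle in its square. Under the triangle inequality the longest edge is within a factor 2 of optimal, and they showed that no polynomial algorithm does better unless P = NP.

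Their analysis leaves the total length of the tour uncontrolled. This suggests a question: *what is the least $\rho$ such that $\lambda_2(G)\le \rho\,c(G)$ for every weighted biconnected graph $G$?*

Earlier work places $\rho$ between 4/3 and 2. The upper bound comes from the analysis of Bender and Chekuri [2]. The lower bound holds even when steps of any size are allowed, and in that setting Monma, Munson and Pulleyblank [10] showed that 4/3 is the right constant. Other proofs of Fleischner's theorem [6, 13] and algorithms for it [1, 8] do not consider weights, and we know of no previous attempt to determine $\rho$.

Our main result is that $\rho=3/2$, and that a tour within this bound can be found in polynomial time. The same constant holds for hamiltonian paths with prescribed ends. We also show that steps of three edges already suffice for the constant 4/3. The gap between 4/3 and 3/2 is therefore due exactly to the two-edge limit on which the bottleneck guarantee depends.

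## 2. A lower bound

We begin by showing that the constant 4/3 of [10] does not carry over to the square.

**Theorem 1.** *For every $\varepsilon>0$ there is a biconnected graph $G$ with unit weights such that $\lambda_2(G)>(3/2-\varepsilon)\,c(G)$.*

**Proof.** Take $p\ge5$ disjoint cycles $C_1,\dots,C_p$, each with $2q\ge4$ edges, and opposite vertices $a_i,b_i$ on $C_i$. Add two vertices $s,t$ and all edges $sa_i$ and $b_it$. The graph is biconnected and has weight $p(2q+2)$.

Consider any 2-step tour. At most four steps begin or end with the marked visit to $s$ or $t$, and each of these meets only one of the cycles. Let $C_i$ be met by none of them. A step using $sa_i$ then has $s$ as its middle vertex, so it begins or ends with the marked visit to $a_i$. The same holds for $b_it$ and $b_i$. Hence every maximal portion of the walk inside $C_i$ begins and ends with one of these two marked visits.

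Some portion contains a vertex other than $a_i,b_i$. It must use both marked visits, so it is the only portion. It is therefore a walk between $a_i$ and $b_i$ that covers $C_i$. On one half of $C_i$ every edge is used an odd number of times. On the other half every edge is used an even number of times, and at most one is unused. Counting $sa_i$ and $b_it$, this costs at least $q+2(q-1)+2=3q$.

Thus $\lambda_2(G)\ge 3q(p-4)$, and the theorem follows by taking $p$ and $q$ large. □

## 3. An algorithm

The constructions in [1, 6] correct parities by doubling edges along paths. The choice of edges on a path can be forced, and then nearly all of its weight may be doubled. We arrange that every edge is either never doubled, or is doubled in just one of two available alternatives.

In this section graphs may have parallel edges, and two parallel edges form a cycle. A graph with at least two vertices is *biconnected* if every two vertices lie on a common cycle. A *$T$-join* is an edge set whose vertices of odd degree are exactly those of $T$. The symbol $\triangle$ denotes symmetric difference.

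### 3.1. Routings

An *arc* $x\to u$ is an edge of $G$ directed from its tail $x$ to its head $u$. A *routing* is a multiset $R$ of arcs in which each vertex is the head of at most two arcs. The *load* of an edge is the number of arcs on it, and $c(R)$ is the total weight of the arcs. A vertex is *odd* in $R$ if it meets an odd number of arcs.

The *link* of a vertex $u$ is

- $\{x,y\}$, if two arcs enter $u$, with tails $x$ and $y$ (possibly equal);
- $\{x,u\}$, if one arc enters $u$, with tail $x$;
- the loop $\{u,u\}$, if no arc enters $u$.

The *link graph* $\Lambda(R)$ has vertex set $V$ and the $|V|$ links as its edges. The degree of $v$ in $\Lambda(R)$ is its out-degree in $R$, plus 2, minus its in-degree. So $R$ and $\Lambda(R)$ have the same odd vertices.

We say that $R$ *serves* a set $U\subsetneq V$ if

(a) every arc has its head in $U$;

(b) no vertex of $U$ is odd;

(c) the link of each vertex of $U$ lies in a component of $\Lambda(R)$ containing a vertex outside $U$.

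**Lemma 1.** *If $R$ serves $V\setminus\{r\}$, then $G$ has a 2-step tour of weight $c(R)$. The tour uses each arc once, in one direction or the other, immediately before or after the marked visit to its head.*

**Proof.** The number of odd vertices is even, so $r$ is not odd either. By (c), all links lie in one component, so they can be arranged in an Euler tour. Replace the link $\{x,y\}$ of each vertex $u$ by the walk $x,u,y$ along the arcs entering $u$, omitting any move from $u$ to itself. Mark this visit to $u$. Consecutive links share an end, so at most two edges separate consecutive marks. □

An *ear* is a path $v_0v_1\cdots v_{k+1}$ with $k\ge1$, or a cycle written in this way with $v_0=v_{k+1}$. Its *inner* vertices are $v_1,\dots,v_k$, and its *base* is $v_0$. The next lemma adapts the treatment of paths in Georgakopoulos [6] and Alstrup et al. [1].

**Lemma 2.** *Let $P$ be an ear with a chosen inner vertex $y$, its* sink. *Let $m:E(P)\to\{1,2\}$ take the same value on the two edges at $y$. Then there is a routing on $P$ with these properties.*

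(i) *Each edge $e$ has load $m(e)$ or $m(e)-2$.*

(ii) *All heads are inner vertices, with one exception: if both end edges have $m=2$, there is also one arc $v_1\to v_0$, called the* loan.

(iii) *In the graph formed by the links of the inner vertices, each of those links, and each inner vertex other than $y$, is connected to $v_0$ or $v_{k+1}$. If there is a loan, $v_1$ is connected to $v_0$ in this graph.*

**Proof.** To *sweep* $v_0\cdots v_j$, take the arcs $v_{i-1}\to v_i$ for $1\le i\le j$, and the arcs $v_{i+1}\to v_i$ for those $1\le i<j$ with $m(v_iv_{i+1})=2$. The first edge gets load 1 and the others get load $m$. The link of $v_i$ joins $v_{i-1}$ to a later vertex of the swept path. Hence the links of $v_1,\dots,v_j$ connect all of $v_0,\dots,v_j$.

If the last edge of $P$ has $m=2$, sweep $v_0\cdots v_k$ and leave the last edge unused. Add the loan if the first edge also has $m=2$. If the first edge has $m=2$ and the last has $m=1$, sweep $v_{k+1}\cdots v_1$ instead.

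Finally, suppose both end edges have $m=1$, and let $y=v_j$. Sweep $v_0\cdots v_{j-1}$ and $v_{k+1}\cdots v_{j+1}$, either of which may have no edges. If the edges at $y$ have $m=1$, add $v_{j-1}\to y$ and $v_{j+1}\to y$. If they have $m=2$, add two copies of $v_{j-1}\to y$. In both cases the link of $y$ has $v_{j-1}$ as an end. □

### 3.2. Minimal biconnected graphs

A biconnected graph is *minimal* if deleting any edge destroys its biconnectivity. Lemma 2 may leave the sink disconnected in the link graph, so we want sinks at which nothing else is attached. Alstrup et al. [1] use minimal graphs for the same purpose. We include a proof of the fact required.

**Lemma 3.** *Let $G$ be a minimal biconnected graph. Let $P$ be a path whose two distinct ends lie on a cycle $C$ containing no edge or inner vertex of $P$. Then some inner vertex of $P$ has degree 2 in $G$.*

**Proof.** A minimal graph on two vertices has only two edges, so $|V|\ge3$. Write $P=v_0\cdots v_k$ and $e_i=v_{i-1}v_i$. By minimality, $G-e_i$ has a cut vertex $w_i$, which separates the ends of $e_i$. It lies on $P$, since otherwise $P-e_i$ and $C-w_i$ would join those ends.

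Thus $w_i$ lies either before $v_{i-1}$ or after $v_i$. The second alternative holds for $i=1$ and the first for $i=k$. So for some $i$, the vertex $w_i$ lies after $v_i$ and $w_{i+1}$ lies before $v_i$.

Let $Y$ and $Y'$ be the vertex sets of the components containing $v_i$ in $G-e_i-w_i$ and $G-e_{i+1}-w_{i+1}$, respectively. In the first graph, a subpath of $P$ joins $w_{i+1}$ to $v_{i-1}$, so $w_{i+1}\notin Y$. Likewise $w_i\notin Y'$. It follows that only $e_i$ and $e_{i+1}$ leave $Y\cap Y'$, and both leave it at $v_i$. Since $G-v_i$ is connected, $Y\cap Y'=\{v_i\}$. Hence $v_i$ has degree 2. □

Now fix a minimal biconnected graph $G$ and a *root* $r$. The *parts* of $G$ are the edges at $r$ and the blocks of $G-r$, a block being a bridge or a maximal biconnected subgraph. A *joint* is a vertex other than $r$ that lies in at least two parts. Joining each joint to the parts containing it gives a tree $\mathscr T$. Every block contains at least two joints, because $G$ has no cut vertex. So the leaves of $\mathscr T$ are exactly the edges at $r$.

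Consider a path

$$X_0,\ a_1,\ X_1,\ \dots,\ a_k,\ X_k,\ z$$

in $\mathscr T$ from a leaf $X_0$ to a joint $z$, all of whose intermediate nodes have degree 2. We call $S=X_0\cup\dots\cup X_k$ a *strand*, with ends $a_0=r$ and $a_{k+1}=z$. Its other vertices are *inner*. No edge outside $S$ meets an inner vertex.

If $\mathscr T$ is a path $X_0,a_1,\dots,a_k,X_k$, we regard all of $G$ as one *closed strand*, with $a_0=a_{k+1}=r$ and $k\ge1$.

Otherwise, hang $\mathscr T$ from a leaf and take a lowest node $N$ of degree at least 3. Two of the branches below $N$ give strands $S$ and $S'$, ending at joints $z$ and $z'$. There are two possibilities.

- If $N$ is a joint, then $z=z'=N$. Let $W$ be this single vertex.
- If $N$ is a block, then $z$ and $z'$ are distinct joints of $N$. Since $N$ has at least three vertices, it is biconnected. Let $W$ be a cycle of $N$ through $z$ and $z'$.

The device of a cycle through two points of attachment is borrowed from Seymour's proof of the 6-flow theorem [15].

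**Lemma 4.** (i) *If a cycle in a block passes through distinct joints $a,b$, then each of its two $a$–$b$ paths has an inner vertex of degree 2 in $G$.*

(ii) *If $\mathscr T$ is not a path, every $r$–$z$ path in $S$ has an inner vertex of degree 2 in $G$. In particular, $S$ has at least two parts. The same holds for $S'$ and $z'$.*

**Proof.** Each branch of $\mathscr T$ at a node contains a leaf, and so provides a path to $r$. At a block, these paths start from its different joints, avoid the rest of the block, and meet only in $r$. At a joint, they meet only in that joint and $r$.

For (i), the paths from $a$ and $b$ to $r$ form a cycle with either of the two $a$–$b$ paths. Apply Lemma 3 to the other.

For (ii), Lemma 3 requires a cycle through $r$ and $z$ avoiding the edges and inner vertices of $S$. Take paths to $r$ in two branches at $N$ other than that of $S$. If $N$ is a joint, they form such a cycle. If $N$ is a block, they start at two joints different from $z$. By biconnectivity, these joints are the ends of a path in $N$ through $z$, which completes the cycle. □

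### 3.3. The algorithm

The algorithm uses two operations.

To *label a cycle $C$ for $T$*, where $T\subseteq V(C)$ has even size, note that $C$ has exactly two $T$-joins and that they are complementary. Put $m=1$ on the heavier and $m=2$ on the other, breaking ties arbitrarily. Then

$$\sum_{e\in C}m(e)c_e\le\tfrac32\,c(C). \tag{1}$$

To compute Fill$(U)$, where $U\subsetneq V\setminus\{r\}$, treat each component $Q$ of the subgraph induced by $U$ as follows. Identify all vertices outside $Q$ to a single root, delete loops, and apply Algorithm SQ below to the resulting graph $G_Q$. Read the arcs returned as arcs of $G$. Fill$(U)$ is the union of these routings.

The graph $G_Q$ has fewer vertices than $G$, and it is biconnected. Indeed, deleting its root leaves $Q$, and deleting another vertex $v$ leaves a quotient of the connected graph $G-v$. If $Q$ is a single vertex, $G_Q$ consists of at least two parallel edges.

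**Algorithm SQ** (*weighted biconnected graph $G$, root $r$*)

*Step 0: Reduction.* Delete edges until $G$ is minimal, and construct $\mathscr T$. If $\mathscr T$ is a path, go to Step 2 with the one closed strand and no $W$.

*Step 1: Exterior.* Choose $S,S',W$ as in Section 3.2. Compute Fill$(V\setminus V(S\cup S'\cup W))$, and let $T_0$ be its set of odd vertices. Go to Step 2 if $r\notin T_0$, and to Step 3 if $r\in T_0$.

*Step 2: Even case.* Treat each part $X_i$ of each chosen strand as follows.

- If $X_i$ is a single edge, give it $m=1$.
- Otherwise choose a cycle $C$ in $X_i$ through $a_i$ and $a_{i+1}$. Compute Fill$(V(X_i)\setminus V(C))$, with odd set $T$, and label $C$ for $T\triangle\{a_i,a_{i+1}\}$.

If $W$ is a cycle, label it for $T_0\triangle\{z,z'\}$.

Split each labeled cycle at its two specified joints into two ears, one based at each joint. Along each strand, group the single-edge parts into maximal consecutive runs. A run of two or more edges is an ear, based at either end. A run of one edge is a *lone edge*, and is directed toward an end that is an inner vertex of the strand. Go to Step 4.

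*Step 3: Odd case.* Choose an $r$–$z$ path $P$ in $S$. Compute Fill$(V(S)\setminus V(P))$, with odd set $T$, and let $J$ be the unique $T$-join in $P$. Obtain $P'$ and $J'$ from $S'$ in the same way. The edge sets

$$(P\setminus J)\cup J' \qquad\text{and}\qquad J\cup(P'\setminus J')$$

are complementary in $P\cup P'$. Exchange primed and unprimed names if necessary so that the first is at least as heavy. Put $m=1$ on the first and $m=2$ on the second. If $W$ is a cycle, label it for $T_0\triangle\{r,z\}$.

The ears are $P$, based at $z$; $P'$, based at $z'$; and $W$, if it is a cycle, based at $z'$.

*Step 4: Assembly.* In each ear choose a sink of degree 2 in $G$ and apply Lemma 2. Return the union $R$ of these routings, the directed lone edges, and the routings computed by Fill. □

**Lemma 5.** *Algorithm SQ runs in polynomial time and returns a routing $R$ that serves $V\setminus\{r\}$. All loads are at most 2, and $c(R)\le\frac32c(G)$.*

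**Proof.** We use induction on $|V|$. Step 0 does not increase $c(G)$, so assume that $G$ is minimal. Call the subgraph formed by the edges that receive a value of $m$ the *skeleton*. It contains $r$ and at least one other vertex. The sets passed to Fill partition the remaining vertices. When $|V|=2$ no vertices remain, which starts the induction.

By induction, each routing Fill$(U)$ serves $U$. To check (c), follow links in $G_Q$ until they first reach the root. In $G$ the same links lead to the tail of an arc entering $U$ from outside. Also by induction, Fill$(U)$ uses only edges meeting $U$, with loads at most 2, and costs at most 3/2 times their total weight. No edge joins two different sets passed to Fill.

*Parity.* Each odd set has even size. In Step 1 we have $T_0\subseteq V(W)\cup\{r\}$, because no outside edge meets an inner vertex of a strand. In Step 2 we have $T\subseteq V(C)$. In Step 3 we have $T\subseteq V(P)\setminus\{r\}$, because the only edge of $S$ at $r$ belongs to $P$. All the required joins therefore exist.

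Now count each skeleton edge $m(e)$ times, together with the arcs from Fill.

In Step 2, the edges of each part $X_i$ contribute odd degree exactly at $a_i$ and $a_{i+1}$. A closed strand thus has no odd vertex. Otherwise $S$ contributes the odd set $\{r,z\}$, the strand $S'$ contributes $\{r,z'\}$, and the remaining edges contribute $\{z\}\triangle\{z'\}$. This includes the case where $W$ is a vertex, since then $T_0=\emptyset$.

In Step 3, $S$ contributes $\{r,z\}$, the strand $S'$ contributes $\emptyset$, and the remaining edges contribute $\{r,z\}$. This again includes the case where $W$ is a vertex, since then $T_0=\{r,z\}$.

So all total degrees are even. The sinks exist by Lemma 4, or, in a run, because every inner vertex has degree 2. A sink meets no edge outside its ear, so its two edges have equal values of $m$. Hence Lemma 2 applies. By Lemma 2(i), the parities just computed are those of $R$, which proves (b).

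*Heads.* Call a skeleton vertex a *junction* if it is not an inner vertex of any ear.

In Step 2 the ends of all ears and lone edges are junctions. Each strand has at least two parts, so its lone edges can be directed as prescribed. Runs produce no loans, and each labeled cycle produces at most one loan into each of its two specified joints. A junction inner to a strand lies in exactly two parts, at least one of them biconnected. It therefore receives at most two arcs, of which at most one is a lone edge. Each of $z,z'$ receives at most two loans and no lone edge, whether or not $z=z'$. The root receives nothing.

In Step 3, the edge of $P$ at $r$ is not in $J$, since $r\notin T$. It has $m=1$, so $P$ produces no loan. Thus the only loans, at most two, enter the junction $z'$. In particular, when $z$ is an inner vertex of $W$, it receives arcs only from $W$.

In both cases $R$ is a routing satisfying (a). Moreover, every vertex other than a junction receives all its arcs from one ear or one application of Fill, and keeps the link it had there.

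*Connectivity.* Write $x\sim y$ when $x$ and $y$ lie in the same component of $\Lambda(R)$. We first show that

$$x\sim a\quad\text{for every arc } x\to a \text{ entering a junction } a. \tag{2}$$

For a loan this is Lemma 2(iii). For a lone edge, the link of $a$ is either $\{x,a\}$ or $\{x,x'\}$, where $x'\to a$ is a loan. So (2) holds for lone edges too.

Next let $H$ and $a$ be one of the following.

- In Step 2, $a\neq r$ is a junction, and $H$ is the union of the parts of a strand from $r$ up to $a$.
- In Step 3, $a=z$ and $H=S$.

Let $R_H$ consist of the arcs of $R$ on edges of $H$. Its only odd vertices are $r$ and $a$, so these are connected in $\Lambda(R_H)$. A vertex other than a junction has all or none of its entering arcs in $H$. Its link in $\Lambda(R_H)$ is therefore its link in $\Lambda(R)$ or a loop. The link of a junction in $\Lambda(R_H)$ has its two ends related by $\sim$, because of (2). Hence $r\sim a$.

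In Step 3 we also have $z\sim z'$. This is trivial if $W$ is a vertex. If $W$ is a cycle, $z$ has degree at least 3 and is not its sink, so Lemma 2(iii) applies.

Thus every junction and every end of an ear is connected to $r$. By (2), so are the links of the junctions. By Lemma 2(iii), so are the links of the inner vertices of ears, and so are all skeleton vertices other than sinks. Finally, the link of a vertex outside the skeleton is connected to a skeleton vertex that meets a non-skeleton edge. Such a vertex is not a sink. This proves (c).

*Cost.* The skeleton is an edge-disjoint union of single edges with $m=1$, labeled cycles and, in Step 3, the pair of paths $P\cup P'$. Inequality (1) holds for the cycles. Its analogue holds for $P\cup P'$, where the lighter of two complementary sets has $m=2$. Loads do not exceed $m$, so the arcs on the skeleton cost at most 3/2 times its weight. The edge sets available to the applications of Fill are disjoint from the skeleton and from each other. Summing gives $c(R)\le\frac32c(G)$, with all loads at most 2.

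*Time.* Every call places at least one non-root vertex in its skeleton and divides the other non-root vertices among its recursive calls. So there are at most $|V|-1$ calls. Each requires only polynomially many biconnectivity tests, block decompositions and searches for paths or pairs of disjoint paths. □

## 4. Performance bounds

### 4.1. Arbitrary nonnegative weights

We can now answer the question of Section 1.

**Theorem 2.** *Let $G$ be a biconnected graph with at least three vertices and nonnegative weights. Then*

$$\lambda_2(G)\le\tfrac32\,c(G).$$

*A 2-step tour within this bound, using no edge more than twice, can be found in polynomial time. The constant 3/2 cannot be reduced.*

**Proof.** Apply Lemmas 5 and 1 with any root. The last statement is Theorem 1. □

The algorithm consults the weights only to choose between complementary edge sets. This yields a version that does not depend on the weights at all.

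**Corollary 1.** *In every biconnected graph with at least three vertices, one can sample in polynomial time a 2-step tour that uses each edge at most twice, and at most 3/2 times in expectation.*

**Proof.** Make each choice between complementary sets with a fresh fair coin. Only the cost estimate in Lemma 5 depends on these choices. An edge belongs to the skeleton of at most one call, and is unused if it belongs to none. Once placed in a skeleton, it either receives $m=1$, or receives 1 or 2 according to a coin tossed afterwards. □

Chartrand et al. [3] showed that the square of a biconnected graph has a hamiltonian path between any two vertices. This result also has a sharp weighted form.

**Corollary 2.** *Under the hypotheses of Theorem 2, for any distinct vertices $s,t$, a hamiltonian $s$–$t$ path of $G^2$ with total charge at most $\frac32c(G)$ can be found in polynomial time. The constant cannot be reduced.*

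**Proof.** Add a root $r$ joined to $s$ and $t$ by edges of weight 0, and apply Algorithm SQ. Both new edges survive Step 0. The tree $\mathscr T$ has two leaves, so it is a path, and both edges receive $m=1$. They therefore carry exactly the arcs $r\to s$ and $r\to t$. The tour of Lemma 1 visits $r$ once, between the marked visits to $s$ and $t$. Deleting this visit gives the path.

For sharpness, take opposite vertices on a cycle of $2q$ unit edges. As in Theorem 1, a walk between them that covers the cycle has at least $3q-2$ edges. □

The situation is different once steps of three edges are allowed. The next theorem extends the argument that the cube of a tree is hamiltonian (Sekanina [14]). Mömke [9] obtains such short cuts for Euler graphs of maximum degree 4, and the exchange step in our proof is Kotzig's [7].

**Theorem 3.** *In a graph with at least three vertices and nonnegative weights, any closed walk through all vertices can be converted in polynomial time into a 3-step tour of no greater weight. Consequently, for every $k\ge3$, the least constant $\rho_k$ such that $\lambda_k(G)\le\rho_k\,c(G)$ for all biconnected $G$ is 4/3.*

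**Proof.** Choose a spanning tree in the multigraph of the walk. Delete cycles from the remaining edges until they form a forest. Direct the tree, and each component of the forest, away from a root. The result is a routing $R$ that is connected, spans $V$ and has no odd vertex. Direct the links of $\Lambda(R)$ so that in-degree equals out-degree at every vertex.

Form a graph with two copies $u,u^*$ of each vertex. If the link of $u$ is directed from $x$ to $y$, insert blue edges $x^*u$ and $uu^*$ and a red edge $u^*y^*$, which may be a loop. Identifying each $u$ with $u^*$ gives back the edges of $R$, together with loops. Hence the new graph is connected.

Each $u^*$ has equally many red and blue edge-ends. Pair red with blue there, and pair the two edges at each $u$. This divides the edges into closed trails. If two trails meet, they meet at some $u^*$, where exchanging their red partners merges them. Repeating this gives an Euler tour in which consecutive unstarred vertices are separated by a blue, a red and a blue edge. Mark the unstarred visits and identify the copies to obtain the 3-step tour.

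Monma, Munson and Pulleyblank [10] proved that, for metric costs, a shortest tour costs at most 4/3 times any biconnected spanning subgraph. Applied to shortest-path distances in $G$, this gives a spanning closed walk of weight at most $\frac43c(G)$. So $\rho_k\le4/3$.

Conversely, join two vertices by three internally disjoint paths of $q$ unit edges. In a spanning closed walk, the multiplicities along each path have a common parity, and at least one path is even. An even path costs at least $2q-2$ and an odd one at least $q$. For $q\ge2$ the walk thus costs at least $4q-2$, while the graph weighs $3q$. □

### 4.2. The triangle inequality

We return to the Bottleneck Traveling Salesman Problem. Algorithm SQ can supply the tour in the heuristic of [11], leaving its bottleneck guarantee intact. Choosing a light biconnected subgraph first gives a guarantee on length as well.

**Theorem 4.** *Let a complete graph on at least three vertices have nonnegative weights satisfying the triangle inequality. Let $\Omega$ be given, and suppose that the graph $G_\Omega$ of edges of weight at most $\Omega$ is hamiltonian. Let $\ell$ be the least length of a hamiltonian cycle of $G_\Omega$. Then one can find in polynomial time*

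(i) *a tour with longest edge at most $2\Omega$ and length at most $3\ell$;*

(ii) *a tour with longest edge at most $3\Omega$ and length at most $\frac32\ell$.*

**Proof.** In any biconnected graph with nonnegative weights, the polynomial algorithm of Penn and Shasha-Krupnik [12] finds a biconnected spanning subgraph of at most twice the minimum weight. A hamiltonian cycle is such a subgraph, so in $G_\Omega$ the algorithm returns a subgraph $H$ with $c(H)\le2\ell$. Theorem 2 gives a 2-step tour of $H$ of weight at most $3\ell$. Replacing each step by the direct edge proves (i).

For (ii), follow Christofides [4] inside $G_\Omega$. A minimum spanning tree weighs at most $\ell$. If $T$ is its set of odd vertices, a minimum $T$-join weighs at most $\ell/2$, because a hamiltonian cycle splits into two $T$-joins. Apply Theorem 3 to an Euler tour of the tree and the join, and replace each step by the direct edge. □

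With the earlier bound $\rho\le2$, the length in (i) would be $4\ell$. The proof of (i) also applies under the relaxed inequality $c_{ik}\le\tau(c_{ij}+c_{jk})$ with $\tau\ge1$, both bounds being multiplied by $\tau$. Taking $\Omega$ to be the largest weight then gives a ratio of $3\tau$ for the minisum problem. This is below the ratio $4\tau$ of [2] for all $\tau$, and below the ratio $3\tau(1+\tau)/4$ of [9] for $\tau>3$.

The reduction in [11] shows that the factor 2 in (i) cannot be lowered unless P = NP. We do not claim that the factor 3 is best possible. It is the product of the factor 2 for finding a biconnected subgraph and the factor 3/2 for touring it, and only the latter is shown here to be sharp.
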